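# Dimension Three Is Critical for the Error Exponent of Spatially-Coupled LDPC Codes on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the reliability of spatially-coupled regular LDPC codes on the binary erasure channel depends on the dimension $K$ of coupling. Let $\Delta$ be a small relative gap to the potential threshold, and let $m$ be the number of bits in a coupling window. Consider the ensemble probability that belief propagation leaves a fixed small fraction of some window undecoded. For large section size, it is shown to be $e^{-\Theta(m\Delta^2)}$ for $K=1$, $e^{-\Theta(m\Delta)}$ for $K=2$, and $e^{-\Theta(m)}$ for $K\ge3$. The variable degree is at least three, the coupling width $W$ is at least of order $1/\Delta$, and the side of the coupling region is at least of order $W/\Delta$ and subexponential in the section size. The proof rests on an Aleksandrov–Bakelman–Pucci inequality for monotone double-well vector systems.

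## I. Introduction

Spatial coupling raises the belief-propagation (BP) threshold of regular low-density parity-check (LDPC) codes on the binary erasure channel (BEC) to the potential threshold of the uncoupled ensemble [1], [2]. Takeuchi, Tanaka, and Kasai [3] studied coupling over a $K$-dimensional hypercube, and concluded from a continuum approximation that every $K$ gives the same improvement. This paper asks whether every $K$ also gives the same *reliability*. As the channel approaches the common threshold, how improbable is it that the decoder stalls?

Earlier analyses fall into two groups. The first treats density evolution (DE), through potentials [2], [4] or through waves [5]. For $K\ge2$, Ohashi et al. [6] observed robustness against bursts, and Kasai [7] proved that a bounded shortened region suffices to start decoding. These works let the section size tend to infinity first, and give no failure probability. The second group treats finite lengths [8], [9]. For $K=1$, the Gaussian scaling law proposed by Olmos and Urbanke [9] predicts an exponent quadratic in the gap. We are not aware of a corresponding law, proved or conjectured, for $K\ge2$.

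There are two contributions.

(i) For monotone double-well vector systems with wide windows, any defect in the DE equations that stops decoding must have $\ell^{K-1}$ mass bounded below, uniformly in the gap (Theorem 1).

(ii) For regular LDPC ensembles, in the regime stated in the abstract, the exponent of the stalling probability has exact order $\Delta^{\max\{3-K,0\}}$ (Theorem 2). From dimension three on, it therefore does not vanish as the threshold is approached.

The exponent is measured per bit of a coupling window, and no comparison at equal block length is claimed. As in [8], [9], small residual stopping sets, which cause the error floor, are not counted as failures.

The proof of (i) adapts Aleksandrov's method of contact sets. This method was applied to phase transitions by Savin [10], and cube by cube to nonlocal equations by Caffarelli and Silvestre [11]. The proof of (ii) uses a two-sided version of the random lifetimes of Janson and Luczak [12].

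## II. System Model

### A. Notation

Inequalities between vectors, strict or not, hold in every component. The all-one vector is $\mathbf 1$, the maximum norm is $|\cdot|$, and $t_+=\max\{t,0\}$.

A *window* is a translate of $\{-W,\dots,W\}^K$ in $\mathbb Z^K$. It has $D=(2W+1)^K$ positions. The average of $\psi$ over the window centered at $x$ is $A\psi(x)$. The windows centered on $(2W+1)\mathbb Z^K$ tile the lattice and are called *cells*. The average of $p$ over a cell $Q$ is $\bar p_Q$.

Positive constants $c,C$ may change from line to line. They depend on the uncoupled system, on $K$, and on the levels $\delta,\gamma$ below. They never depend on $\Delta$, $W$, $L$, or $M$.

### B. Uncoupled System

Let $f=\nabla F$, $g=\nabla G$, and $\phi=f\circ g$. The potential of [3], [4] is
$$V(u)=u\cdot g(u)-G(u)-F(g(u)).\tag{1}$$

**Assumption 1.** The functions $F,G$ are $C^2$ on $[0,1]^N$ and vanish at $0$ together with their gradients. The gradients take values in $[0,1]^N$, and the Hessians have positive entries on $(0,1)^N$. The largest fixed point (FP) $u_B$ of $\phi$ lies in $(0,1)^N$. We have $V(u_B)=0$, and $V>0$ at every FP other than $0$ and $u_B$. The Jacobian $\phi'$ has spectral radius less than one at $0$ and at $u_B$.

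This describes a double well exactly at its potential threshold. We move below the threshold by replacing $f$ with $(1-\Delta)f$. The Hessians are entrywise positive, as in [4], and need not be positive definite, as in [3].

For the $(l,r)$-regular ensemble, take $N=1$, $g(u)=1-(1-u)^{r-1}$, and $f(v)=\epsilon^*v^{l-1}$. The potential threshold $\epsilon^*$ is the largest $\epsilon$ for which the potential $V_\epsilon$, formed with $\epsilon v^{l-1}$, is nonnegative on $[0,1]$.

**Proposition 1.** *For $3\le l<r$, this system satisfies Assumption 1, $0<\epsilon^*<1$, and $V>0$ on $[0,1]\setminus\{0,u_B\}$.*

*Proof.* The function $V_\epsilon(u)/u^2$ is continuous, and positive at $u=0$ and at $\epsilon=0$. Moreover $V_1(1)=1/r-1/l<0$. Hence $0<\epsilon^*<1$, and $V$ has a positive zero.

Since $V'=g'(u)(u-\phi(u))$ is positive just below $1$, every positive zero is an interior minimum and an FP. It is preceded by another positive FP, where $V$ has a positive maximum.

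The ratio $ug'(u)/g(u)=(r-1)/\sum_{i=0}^{r-2}(1-u)^{-i}$ is strictly decreasing. Thus $\log(\phi(u)/u)$ is strictly concave in $\log u$. So there are exactly two positive FPs, and $\phi'<1$ at the larger one. Finally, $\phi'(0)=0$. ∎

### C. General Spatially-Coupled System

The coupled DE operator at the threshold is $Tu=Af(Ag(u))$.

**Definition 1.** A finitely supported $u:\mathbb Z^K\to[0,1]^N$ is *stalled with defect* $p:\mathbb Z^K\to[0,1]$ if
$$u\le(1-\Delta)Tu+p\mathbf 1.\tag{2}$$

The FPs of a terminated system, on a finite region of any shape, are stalled with defect zero.

### D. Coupled LDPC Ensemble

We use the ensemble of [1], [6], [7]. Each position carries $M$ variable nodes of degree $l$ and $lM/r$ check nodes of degree $r$, where $M$ is a multiple of $rD$. Put $n=lM$.

The $n$ variable sockets at $x$ are divided uniformly at random into $D$ equal groups, one pointing to each position of the window at $x$. The $n$ sockets pointing to $y$ are matched uniformly at random with the $n$ check sockets at $y$. Variables outside $\Omega=\{-L+1,\dots,L-1\}^K$ are shortened. The others are sent over the BEC with erasure probability $\epsilon=(1-\Delta)\epsilon^*$.

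A window contains $m=DM$ variables. Let $P_\gamma$ be the probability, over the code and the channel, that some window contains at least $\gamma m$ undecoded variables when BP halts.

## III. Continuum Approximation

Rescale space by $2W+1$, so that cells become unit cubes, and regard lattice functions as step functions. Let $\mathcal A$ be the average over $x+[-\frac12,\frac12]^K$, and put $\mathcal Tu=\mathcal Af(\mathcal Ag(u))$. The value $\mathcal Tu(x)$ depends only on the *unit neighborhood* $x+[-1,1]^K$. The windows are not Taylor-expanded, so the only error is that of the lattice.

**Lemma 1.** *If (2) holds, then $z=(1-\Delta)\mathcal Tu$ is continuous with compact support, and*
$$u\le z+(p+C/W)\mathbf 1,\qquad z\le(1-\Delta)\mathcal Tz+C(\mathcal A^2p+1/W)\mathbf 1.\tag{3}$$

*Proof.* For a step function $\psi$ with values in $[0,1]$, the function $\mathcal A\psi$ is $K$-Lipschitz and equals $A\psi$ at the lattice points. Hence $|\mathcal Tu-Tu|\le C/W$, which gives the first inequality. Apply $(1-\Delta)\mathcal T$ to it. The second inequality follows because $f$ and $g$ are monotone and Lipschitz. ∎

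For $u_*\in\{0,u_B\}$, put $\chi_*=(I-\phi'(u_*))^{-1}\mathbf 1\ge\mathbf 1$. Then $\phi'(u_*)\chi_*=\chi_*-\mathbf 1$. By continuity of the Hessians, there is a small $\eta>0$ such that
$$\mathcal T(Z+\beta\chi_*)(x)\le\mathcal TZ(x)+\beta(\chi_*-\tfrac12\mathbf 1)\qquad(0\le\beta\le\eta)\tag{4}$$
whenever $|Z-u_*|\le\eta$ on the unit neighborhood of $x$. In particular, $u\le\phi(u)$ and $0\le u\le\eta\chi_0$ imply $u=0$.

The next lemma is known for $N=1$ [5]. See [13] for related results on monotone systems.

**Lemma 2.** *For each Euclidean unit vector $\nu$, there is a $C^1$ function $U_\nu:\mathbb R\to(0,1)^N$ with $U_\nu'>0$, $U_\nu(-\infty)=0$, and $U_\nu(\infty)=u_B$, such that $U_\nu(\nu\cdot x)$ is an FP of $\mathcal T$.*

*Proof.* On functions of $s=\nu\cdot x$, the operator $\mathcal A$ is convolution with an even bounded density $\omega$, positive in the interior of its support $[-\rho,\rho]$.

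Let $U$ be nondecreasing and Lipschitz with limits $U_\pm$, and put $v=\omega*g(U)$. Evenness gives $\int\mathcal TU\cdot(g(U))'=\int f(v)\cdot v'$. Hence, as in [7, Lemma 3.1],
$$\int(U-\mathcal TU)\cdot(g(U))'\,ds=V(U_+)-V(U_-).\tag{5}$$

Put $h_t(s)=u_B/(1+e^{-s-t})$. Iterating $U\mapsto\max\{h_{-k},\min\{h_k,\mathcal TU\}\}$ from $h_k$ gives a nondecreasing FP of this map, Lipschitz uniformly in $k$. Translate it so that $\max_aU^a(0)/\chi_0^a=\eta$, and let $k\to\infty$ along a subsequence. At least one obstacle recedes to infinity, so the limit satisfies
$$U=\min\{h_t,\mathcal TU\}\quad(t\le\infty)\qquad\text{or}\qquad U=\max\{h_t,\mathcal TU\}\quad(t<\infty).$$

In both cases $U_-\le\phi(U_-)$ and $U_-\le\eta\chi_0$, so $U_-=0$. In the second case $U_+=u_B$. In the first, $U_+$ is a nonzero FP with $V(U_+)\le0$ by (5), so again $U_+=u_B$. Thus the integrand of (5), which has one sign, vanishes almost everywhere.

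Positivity of $U$ spreads leftward from $+\infty$ in steps of $2\rho$, so $U$ takes values in $(0,1)^N$. On the open set where $U^a\ne(\mathcal TU)^a$, we have $U^a=h_t^a$ with $t$ finite, and hence $(g_a(U))'>0$. This set is therefore empty.

Finally, $U'=\omega*[f'(v)\,\omega*(g'(U)U')]$ is continuous and not identically zero. Its positivity spreads over the line in the same way. ∎

## IV. Potential Theory

The following picture is a guide only and is not used in the proofs. An undecoded droplet of radius $R$, measured in cells, is compressed by a pressure of order $\Delta+(K-1)/R$. To hold it in place, the defect must supply this pressure on about $R^{K-1}$ cells. A fluctuation that does so has a cost of order
$$R^{K-1}\bigl(\Delta+(K-1)/R\bigr)^2.$$
The minimum over $R\ge1$ has order $\Delta^2$, $\Delta$, and $1$ for $K=1$, $K=2$, and $K\ge3$. For $K=3$ and $\Delta=0$, the cost is the scale-invariant Willmore energy, whose link with squared residuals is known for the Allen–Cahn equation [14]. The task is to exclude cheaper obstructions of arbitrary shape.

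**Theorem 1.** *Under Assumption 1, for each $K\ge1$ and $\delta>0$ there is $c>0$ with the following property. Let $0<\Delta<1$ and $W\ge1/(c\Delta)$. If $u$ is stalled with defect $p$, and $|Au(x)|\ge\delta$ for some $x$, then*
$$\sum_{Q:\ \bar p_Q\ge c\Delta}\bar p_Q^{\,K-1}\ge c.\tag{6}$$

For $K=1$, this only requires one cell with a defect of order $\Delta$. For $K\ge2$, the defect has a mass that survives as $\Delta\to0$.

The proof slides a standing wave from each direction until it touches the profile. One cell can stop only a cap of directions whose radius is comparable to its defect.

*Proof.* **Step 1: constants.** Choose $\mu>0$ such that $e^\mu(\chi_*-\frac12\mathbf 1)\le\chi_*-\frac14\mathbf 1$ for both $u_*$. With $d$ the distance in the maximum norm, put
$$P(x)=\sup_Q\bar p_Qe^{-\mu d(x,Q)},\qquad B=\kappa(P+1/W).$$
Then $B(x')\le e^{\mu|x-x'|}B(x)$ and $\mathcal A^2p\le CP$. For a large constant $\kappa$, Lemma 1 gives
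$$z\le(1-\Delta)\mathcal Tz+\tfrac18B\mathbf 1.\tag{7}$$

For each $\nu$, there are an integer $R\ge1$ and a rational $\theta>0$ such that:

- $|U_\nu|\le\eta$ on $(-\infty,-R]$, and $|U_\nu-u_B|\le\eta$ on $[R,\infty)$;
- $U_\nu\ge\theta\mathbf 1$ and $U'_\nu\ge\theta\mathbf 1$ on $[-R-2K,R+2K]$.

There are countably many pairs $(R,\theta)$. Hence one pair serves a set $\Sigma$ of directions with positive outer measure. Fix this pair.

We may assume $\sup B\le\beta_0$, where $\beta_0$ is a constant as small as needed below. Otherwise one cell already gives (6) for small $c$. The first inequality of (3) then implies $\sup|z|\ge\delta/2$.

**Step 2: no contact in the tails.** Let $Z=\mathcal TZ$ be within $\eta$ of $u_*$ on the unit neighborhood of $x$. Let $\lambda\ge1$ satisfy $e^\mu\lambda B(x)\le\eta$. If $z\le Z+\lambda B\chi_*$ on that neighborhood, then (4) and (7) give
$$z(x)\le Z(x)+\lambda B(x)(\chi_*-\tfrac14\mathbf 1)+\tfrac18B(x)\mathbf 1<Z(x)+\lambda B(x)\chi_*.\tag{8}$$

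We deduce that $z<u_B+B\chi_B$ everywhere. Iterating (7) gives $z\le\phi^k(\mathbf 1)+C_k\beta_0\mathbf 1$, and $\phi^k(\mathbf 1)\to u_B$. Thus $z\le u_B+e^{-\mu}\eta\mathbf 1$ for small $\beta_0$.

Suppose that the maximum $\lambda$ of $(z^a-u_B^a)/(B\chi_B^a)$ over positions and components were at least one. At a maximizing point $x$, we would have $\lambda B(x)\le e^{-\mu}\eta$. Then (8) with $Z=u_B$ gives a contradiction.

**Step 3: contact in the core.** Let $\chi(s)$ equal $\chi_0$ for $s\le-R$, equal $\chi_B$ for $s\ge R$, and be linear in between. For $\nu\in\Sigma$, consider
$$z(x)\le U_\nu(\nu\cdot x+t)+B(x)\chi(\nu\cdot x+t)\qquad\text{for all }x.$$
This holds for large $t$, by Step 2 and compact support. It fails for very negative $t$, since $\sup|z|\ge\delta/2$ and $\beta_0$ is small. At the least $t$ for which it holds, equality occurs at some point $x_\nu$ in some component $a$. By (8), $|\nu\cdot x_\nu+t|\le R+K$.

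Put $Z(x)=U_\nu(\nu\cdot x+t)$, $\beta=e^\mu B(x_\nu)\max|\chi|$, and $Y=Z+\beta\mathbf 1$. On the unit neighborhood of $x_\nu$, we have $z\le Y$ and $\mathcal TY\le Z+C\beta\mathbf 1$. At $x_\nu$, (7) gives $Z^a\le z^a\le(1-\Delta)(\mathcal Tz)^a+\beta$. Therefore
$$(\mathcal TY-\mathcal Tz)^a(x_\nu)+\Delta(\mathcal Tz)^a(x_\nu)\le C\beta.\tag{9}$$

Both terms are nonnegative, and $(\mathcal Tz)^a(x_\nu)\ge\theta-\beta\ge\theta/2$. Hence $\beta\ge c\Delta$. If the constant in the hypothesis on $W$ is small enough, it follows that
$$P(x_\nu)\ge c\Delta,\qquad\beta\le CP(x_\nu).\tag{10}$$
This proves the theorem for $K=1$.

If $y$ lies in a compact subset of $(0,1)^N$ and $0\le y'\le y$, then $g(y)-g(y')\ge c|y-y'|\mathbf 1$. To see this, integrate the Hessian over the half of the segment nearer to $y$. The same bound holds for $f$.

Near $x_\nu$, the values of $Y$ and $\mathcal Ag(Y)$ lie in fixed compact subsets of $(0,1)^N$. So the first term of (9) is at least $c\,\mathcal A^2|Y-z|(x_\nu)$.

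Divide each cell into $2^K$ *blocks* of side $1/2$. The kernel of $\mathcal A^2$ is at least $2^{-K}$ on $[-\frac12,\frac12]^K$. Hence the block $Q'$ containing $x_\nu$ satisfies
$$\int_{Q'}|Z-z|\le C\beta.\tag{11}$$

**Step 4: counting directions.** Let $K\ge2$. Let $\psi\ge0$ be a translate of a fixed smooth bump, supported in $Q'$. The vector $\xi=-\int z^1\nabla\psi$ depends on $Q'$ but not on $\nu$. On the other hand,
$$-\int Z^1\nabla\psi=\lambda\nu,\qquad\lambda=\int\psi\,(U^1_\nu)'(\nu\cdot x+t)\,dx\ge c.$$
By (11), $|\lambda\nu-\xi|\le C\beta$. Thus $\nu$ lies within $C\beta$ of the direction of $\xi$. If $\xi=0$, then $\beta\ge c$, and this holds with any fixed direction.

Choose a cell $Q$ with $P(x_\nu)\le2\bar p_Qe^{-\mu d(x_\nu,Q)}$. By (10), $\bar p_Q\ge c\Delta$. All directions assigned to one pair $(Q',Q)$ lie in a cap of radius $C\bar p_Qe^{-\mu d(Q',Q)}$. Summing the areas of these caps, first over $Q'$, gives
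$$0<|\Sigma|\le C\sum_{Q:\ \bar p_Q\ge c\Delta}\bar p_Q^{\,K-1}.\qquad∎$$

**Corollary 1.** *Under the hypotheses of Theorem 1, there is a union $S$ of at most $C\Delta^{1-K}$ cells, each meeting the support of $p$, such that*
$$\sum_{y\in S}p(y)^2\ge cD\Delta^{(3-K)_+}.$$

*Proof.* Each term of (6) is at least $(c\Delta)^{K-1}$, so at most $C\Delta^{1-K}$ of them already sum to $c$. For these terms, $c\Delta\le\bar p_Q\le1$ gives $\bar p_Q^2\ge c\Delta^{(3-K)_+}\bar p_Q^{K-1}$. Apply Jensen's inequality in each cell. ∎

## V. Error Exponent

**Theorem 2.** *Fix $3\le l<r$ and $K\ge1$. There is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$, there are $c,C>0$ with the following property. Fix $0<\Delta\le c$ and $W\ge C/\Delta$. Let $L=L(M)$ satisfy $L\ge CW/\Delta$ and $\log L=o(M)$. Then, for all large $M$,*
$$\exp\bigl(-Cm\Delta^{(3-K)_+}\bigr)\le P_\gamma\le\exp\bigl(-cm\Delta^{(3-K)_+}\bigr).\tag{12}$$

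The constants are uniform in $\Delta$, although the required size of $M$ is not. The proof first shows that the finite decoder obeys (2) exactly, with a random defect of Gaussian type.

### A. The Decoder as a Perturbed Recursion

Let the variables at $x$ be erased with probability $\epsilon_x$, where $\epsilon_x=0$ outside $\Omega$. Unerased variables are *known*. Let $\Omega'$ be the set of positions within distance $W$ of $\Omega$.

Give every socket an independent mark, uniform on $(0,1)$. At each $y\in\Omega'$, keep two levels $s_y$ and $b_y$, initially equal to one. We build the matching while decoding, with two moves.

- **(C)** Take a check at $y$ with exactly one unmatched socket. Lower $b_y$ continuously until it meets the mark of an unmatched variable socket pointing to $y$. Match the two sockets, and declare that variable known.
- **(V)** Take an unmatched socket of a known variable, pointing to $y\in\Omega'$. Lower $s_y$ continuously until it meets the mark of an unmatched check socket at $y$. Match the two sockets.

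Move (C) has priority. Ties are broken by a fixed rule that ignores the marks.

Given the past, the marks of unmatched sockets are independent and uniform below their levels. Thus each move selects a uniform partner, and the code has the required law. This is the peeling decoder. When no move is available, the unknown variables are exactly those left by BP.

Let $j_y$ be the number of unmatched check sockets at $y$. It equals the number of unmatched variable sockets pointing to $y$. It has three descriptions.

1. A move at $y$ multiplies $s_yb_y$ by the maximum of $j_y$ uniform variables, independently of the past. To define all these factors, continue after halting by declaring the remaining variables known. The successive values of $s_yb_y$ are then the order statistics of $n$ uniform variables, independently for different $y$. If $J^1_y(\tau)$ counts those below $\tau$, then $j_y=J^1_y(s_yb_y)$.

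2. Let $J^2_y(s)$ count the sockets with mark below $s$, in checks at $y$ that have at least two such sockets. A check with two marks below $s_y$ has never made move (C), so exactly its low sockets are unmatched. Hence $j_y=J^2_y(s_y)$ whenever no move (C) is available.

3. A variable is unknown exactly when it is erased and all its marks lie below the corresponding levels $b$. Let $J^3_y(b)$ count the sockets of such variables that point to $y$. Then $j_y\ge J_y^3(b)$, with equality at halting.

Put $\tilde u(b)=A[\epsilon_\cdot(Ab)^{l-1}]$, and define
$$\alpha_y=\sup_\tau\Bigl|\sqrt{J^1_y(\tau)/n}-\sqrt\tau\Bigr|+\sup_s\Bigl|\sqrt{J^2_y(s)/n}-\sqrt{sg(s)}\Bigr|,$$
$$\alpha'_y(b)=\Bigl|\sqrt{J^3_y(b)/n}-\sqrt{b_y\tilde u_y(b)}\Bigr|.$$

**Lemma 3.** *For fixed $t>0$ and any $S\subset\Omega'$ of bounded size,*
$$\Pr\Bigl[\sup_b\sum_{y\in S}\bigl(\alpha_y^2+\alpha'_y(b)^2\bigr)\ge t\Bigr]\le e^{-cMt+o(M)}.$$
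*The term $o(M)$ does not depend on $L$ or on the location of $S$.*

*Proof.* Let $X=\sum_iX_i$ be a sum of independent vectors with nonnegative integer entries, where the entries of each $X_i$ sum to at most $r$. Put $\lambda=\mathbb EX$. Convexity gives
$$e^{\vartheta\cdot X_i/r}\le1+\sum_y\frac{X_{iy}}r(e^{\vartheta_y}-1).$$
Apply the Chernoff bound with $e^{\vartheta_y}=\sqrt{k_y/\lambda_y}$, taking limits if an entry is zero. Using $\log w\le w-1$, we obtain
$$\Pr[X=k]\le\exp\Bigl(-\frac1r\sum_y\bigl(\sqrt{k_y}-\sqrt{\lambda_y}\bigr)^2\Bigr).\tag{13}$$

For fixed levels, $(J^1_y)_{y\in S}$ and $(J^2_y)_{y\in S}$ have this form, with means $n\tau_y$ and $ns_yg(s_y)$. If the variable sockets choose their directions independently, then $(J^3_y)_{y\in S}$ also has this form, with means $nb_y\tilde u_y(b)$. The actual allocation is the independent one conditioned on equal group sizes. This condition has probability at least $(n+1)^{-D}$ per position, and only boundedly many positions are involved.

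The counts and their means are monotone in the levels. Rounding the levels up and down to multiples of $1/M$ therefore handles the suprema, with an error $o(1)$. There are polynomially many rounded levels and values $k$. A union bound over (13) completes the proof. ∎

**Lemma 4.** *At halting, with $\alpha'=\alpha'(b)$,*
$$b_y\le g(s_y)+C\alpha_y,\qquad s_y\le\tilde u_y(b)+4(\alpha_y+\alpha'_y).$$

*Proof.* Omit the index $y$. Whenever no move (C) is available, descriptions 1 and 2 give
$$\bigl|\sqrt b-\sqrt{g(s)}\bigr|\le\alpha/\sqrt s.\tag{14}$$
Also $s\le g(s)\le rs$. If $s\ge\alpha$, squaring yields $b\le g(s)+C\alpha$. If $s<\alpha<1$, apply this bound at an earlier instant of a move (V) at which $\alpha\le s\le2\alpha$. Since $b$ only decreases, $b\le C\alpha$. The case $\alpha\ge1$ is trivial.

For the second claim, we may assume $s\ge2(\alpha+\alpha')$ and $s\ge\tilde u$. Then (14) gives $\sqrt b\ge\sqrt s/2$. Descriptions 1 and 3 give $\sqrt b\,(\sqrt s-\sqrt{\tilde u})\le\alpha+\alpha'$. Therefore
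$$s-\tilde u\le2\sqrt s\,(\sqrt s-\sqrt{\tilde u})\le4(\alpha+\alpha').\qquad∎$$

### B. Upper Bound on the Failure Probability

Take $\epsilon_x=\epsilon$ on $\Omega$, and extend $s,b,\alpha,\alpha'$ by zero outside $\Omega'$. By Lemma 4, the profile $u=\min\{1,s+\alpha\}$ at halting is stalled with defect
$$p=\min\{1,\ C(\alpha+\alpha'+A^2\alpha)\}.$$
Description 1 gives $j_y/n\le2u_y$.

Suppose that a window contains $\gamma m$ unknown variables. Their $\gamma nD$ sockets point into a union of $2^K$ windows. Hence $Au\ge2^{-K-1}\gamma$ somewhere, and Corollary 1 supplies a set $S$. By Jensen's inequality, its $2W$-neighborhood $S'$ satisfies
$$\sum_{y\in S'\cap\Omega'}(\alpha_y^2+\alpha_y'^2)\ge cD\Delta^{(3-K)_+}.$$

The size of $S'$ is bounded independently of $M$ and $L$. There are at most $(CL)^{C\Delta^{1-K}}=e^{o(M)}$ choices of $S$. Lemma 3 and a union bound give the right inequality of (12).

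### C. Lower Bound on the Failure Probability

We construct a droplet that can be held by slightly worsening the channel near its surface.

**Lemma 5.** *Let $\Delta\le c$ and $W\ge C/\Delta$. There are a cube $\Omega_0$ centered at the origin with side at most $CW/\Delta$, a set $H\subset\Omega_0$ with $|H|\le CD\Delta^{1-K}$, a number $\epsilon_1\in(\epsilon^*,\epsilon^*+C\Delta]$, and a finitely supported profile $\underline u\ge0$ with the following properties.*

*The average of $\underline u^2$ over some window is at least $c$. If $\epsilon_x\ge(1-\Delta)\epsilon^*$ on $\Omega_0$ and $\epsilon_x\ge\epsilon_1$ on $H$, then*
$$\tilde u_y(g(\underline u))>\underline u(y)\qquad\text{wherever }\underline u(y)>0.\tag{15}$$

*Proof.* Let $\Omega_0$ have radius $\lceil C_0W/\Delta\rceil$, and let $\Omega_0'$ be its $W$-neighborhood. Put
$$T_+u=(1+\Delta)A[1_{\Omega_0}f(Ag(u))].$$
As in [2], consider the coupled potential
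$$E(u)=\sum_{y\in\Omega_0'}[u_yg(u_y)-G(u_y)]-(1+\Delta)\sum_{x\in\Omega_0}F(Ag(u)(x))$$
on profiles supported in $\Omega_0'$ with values in $[0,1]$. We have $\partial E/\partial u_y=g'(u_y)(u_y-T_+u(y))$ and $0\le T_+u<1$. Hence a minimizer $u^+$ satisfies $u^+=T_+u^+$.

The constant profile $u_B$ on $\Omega_0'$ has
$$E\le|\Omega_0|\bigl(-\Delta F(g(u_B))+C\Delta/C_0\bigr),$$
which is negative for large $C_0$. Thus $u^+\ne0$. Since $\max u^+\le(r\max u^+)^2$, we get $\max u^+\ge r^{-2}$.

Convexity of $F$ gives $E(u)\ge\sum_{y\in\Omega_0'}(V(u_y)-\Delta)$. Therefore
$$\sum_yV(u_y^+)\le CD\Delta^{1-K}.\tag{16}$$

Fix a small constant $\eta_1>0$. Let $I$ be the set of positions where $u^+$ is at distance at least $\eta_1$ from $\{0,u_B\}$. Being a window average, $u^+$ is $K/(2W+1)$-Lipschitz. By Proposition 1, each point of $I$ is therefore the center of a cube of at least $cD$ positions on which $V(u^+)\ge c$. By (16), $I$ meets at most $C\Delta^{1-K}$ cells.

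Let $H$ consist of the points of $\Omega_0$ within distance $3W$ of $I$. Put
$$\underline u=(u^+-\sigma)_+,\qquad\sigma=C_1\Delta,\qquad\epsilon_1=(1+C_2\Delta)(1+\Delta)\epsilon^*.$$
For small $\Delta$, the claim on $\underline u^2$ follows from $\max u^+\ge r^{-2}$ and the Lipschitz bound.

By the mean value theorem, $T_+\underline u(y)\ge u^+(y)-\Lambda_y\sigma$ with $\Lambda_y\le lr$. We distinguish three cases.

(a) Suppose $u^+(y)<\eta_1$. Since $f'$ is increasing and $g'\le r$, Jensen's inequality gives $\Lambda_y\le lr\,u^+(y)^{(l-2)/(l-1)}\le1/2$ for small $\eta_1$.

(b) Suppose $|u^+-u_B|<\eta_1$ throughout the $2W$-neighborhood of $y$. Since $\phi'(u_B)<1$, we have $\Lambda_y\le\varrho$ for a constant $\varrho\in[1/2,1)$, when $\eta_1$ and $\Delta$ are small.

In these two cases, $C_1=3/(1-\varrho)$ gives
$$\tilde u_y(g(\underline u))\ge T_+\underline u(y)-2\Delta>u^+(y)-\sigma.$$

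(c) Otherwise $u^+(y)\ge\eta_1$, and $I$ meets the $2W$-neighborhood of $y$. Indeed, for large $W$, adjacent values of $u^+$ cannot jump from one well to the other. Thus every point of $\Omega_0$ in the window at $y$ belongs to $H$. For large $C_2$ and small $\Delta$,
$$\tilde u_y(g(\underline u))\ge(1+C_2\Delta)(u^+(y)-lr\sigma)>u^+(y)-\sigma.\qquad∎$$

Take $L$ large enough that $\Omega_0\subset\Omega$, and consider a channel that satisfies the conditions of Lemma 5. By Lemma 3, the quantities $\alpha_y$ and $\sup_b\alpha'_y(b)$ are $o(1)$ on the support of $\underline u$, with probability tending to one.

We claim that on this event $s\ge\underline u$ until halting. Otherwise, consider the first instant at which some $s_y$ descends to $\underline u(y)>0$. This happens during a move (V), so (14) gives $b\ge g(\underline u)-o(1)$ everywhere. Descriptions 1 and 3 give
$$s_yb_y\ge b_y\tilde u_y(b)-o(1),$$
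and $b_y$ is bounded away from zero. Hence $\underline u(y)\ge\tilde u_y(g(\underline u))-o(1)$, contradicting (15).

At halting, description 2 now gives $j_y/n\ge\underline u(y)^2-o(1)$. So at least $cnD$ sockets of unknown variables point into one window. They come from a union of $2^K$ windows, one of which contains at least $\gamma_0m$ unknown variables. Here $\gamma_0>0$ depends only on $l,r,K$. Thus failure has probability tending to one under this channel.

The data-processing inequality for relative entropy yields
$$-\log P_\gamma\le(1+o(1))(\mathrm{KL}+\log2)\qquad(\gamma\le\gamma_0),$$
where $\mathrm{KL}$ is the relative entropy of the modified erasure pattern with respect to the true one.

For $K\le3$, modify the channel only on $H$, raising the erasure probability to $\epsilon_1$. Then
$$\mathrm{KL}\le CM|H|\Delta^2\le Cm\Delta^{3-K}.$$
For $K\ge4$, apply Lemma 5 with a fixed small constant in place of $\Delta$, and raise the erasure probability to $\epsilon_1$ on all of $\Omega_0$. Then $\mathrm{KL}\le Cm$. This proves the left inequality of (12) and completes the proof of Theorem 2. ∎

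Lemma 5 has two further consequences. First, $\underline u$ is stalled with a defect of size $O(\Delta)$ on $O(\Delta^{1-K})$ cells. Hence the power $K-1$ in Theorem 1 cannot be raised.

Second, any fixed $\epsilon>\epsilon^*$ exceeds $\epsilon_1$ once $\Delta$ is small, so $P_\gamma\to1$ above the threshold when $W$ and $L/W$ are large. In the limit of wide windows and long regions, the error exponent therefore falls continuously to zero at the threshold for $K\le2$, and jumps to zero for $K\ge3$.
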